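\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{An Order Five Barrier for Markov Chain Approximation of Hidden Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error made by replacing a hidden diffusion with a continuous-time Markov chain is studied over a fixed time horizon. The signal is a smooth elliptic diffusion on the $d$-torus with a smooth positive initial density, and the observations take finitely many values and have smooth positive rates. Chains with jump rate $\Lambda$ and $O(\Lambda^{d/2})$ states are constructed that reproduce the law of the observations to within $O(\Lambda^{-5})$ in total variation. This is tenth order in the mesh, whereas classical chains have second order. For informative continuous-time Hidden Markov Models (CTHMM) with every emission recorded, no piecewise constant hidden process with mean jump rate $\Lambda$ has a better order. For these models, the optimal $L^p$ error of the Bayes factor is shown to have exact order $\Lambda^{-2-3/p}$, $1\le p<\infty$, and the optimal relative entropy exact order $\Lambda^{-7}$. Moreover, every $m$-state chain, however fast, has total variation error at least $cm^{-15}$.
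\end{abstract}

\section{Introduction}

Markov chain approximation, developed by Kushner \cite{Ku} (see also Di Masi and Runggaldier \cite{DR}), is a basic way of making a nonlinear filter computable. One of its attractions is that the approximate filter is the exact filter of another model, so probabilities stay positive and approximate likelihoods are true likelihoods. We determine how much accuracy is compatible with this property.

Consider a signal $X$ with generator $L$ and initial law $\mu$, together with observations $Y$ on a finite set $O$. Each allowed transition $i\to j$ of $Y$ occurs at rate $\gamma_{i\to j}(X_t)$. We permit \emph{loops} $i\to i$, which are recorded updates that repeat the current value. Let $N$ count the updates, $\mathcal F^Y_t=\sigma\{Y_s,N_s:s\le t\}$ and $\gamma_{i\to}=\sum_j\gamma_{i\to j}$. Under a reference probability $Q$, the observations are independent of $X$ and the allowed transitions have constant rates $\overline\gamma_{i\to j}>0$. The rate change formula (see \cite{Br}, \cite{Ko}) recovers the model probability $P$ through the likelihood ratio
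\begin{equation}\label{A}
A_t=\exp\left(\int_0^t[\overline\gamma_{Y_s\to}-\gamma_{Y_s\to}(X_s)]ds\right)
\prod_{s\le t,\ \Delta N_s=1}\frac{\gamma_{Y_{s-}\to Y_s}(X_s)}{\overline\gamma_{Y_{s-}\to Y_s}}.
\end{equation}
The \emph{unnormalized filter} is $\sigma_t(f)=E^Q[A_tf(X_t)|\mathcal F^Y_t]$ and the \emph{filter} is $\pi_t(f)=\sigma_t(f)/\sigma_t(1)$. The \emph{Bayes factor} $\sigma_t(1)$ is the density of the observed record with respect to $Q$.

Without loops, this is the continuous Markov observation model (CMOM) of Kouritzin \cite{Ko}. With $\gamma_{i\to j}=\gamma q_j$ for all $i,j$, it is a CTHMM with update rate $\gamma(x)$ and emission probabilities $q_j(x)$, in which every emission is recorded. A direct solution for $\sigma$ is given in \cite[Section 4.1]{Ko} for signals that are finite chains or have been replaced by them. The error of the replacement is not estimated there.

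To ask how small this error can be, fix $T>0$. By an \emph{approximating model} we mean non-negative random rates $\gamma'_{i\to j}(t)$ for the allowed transitions, with integrable paths and independent of the observations under $Q$. Putting them in (\ref{A}) in place of $\gamma_{i\to j}(X_t)$ gives a Bayes factor $\sigma'_T(1)$. We consider two classes:
\begin{itemize}
\item[$\mathcal J_\Lambda$:] The rate vector is piecewise constant, with at most $\Lambda T$ expected jumps in $[0,T]$. It need not be Markov.
\item[$\mathcal S_m$:] The rate vector is a function of a time-homogeneous Markov chain with at most $m$ states. Its jump rates are unrestricted.
\end{itemize}
The first constraint limits the number of steps in simulating a particle. The second limits the dimension of the direct solution.

Classical chains on a mesh $1/n$ jump at a rate $\Lambda$ of order $n^2$, and their generators are accurate to second order at best, that is to $\Lambda^{-1}$. Bou-Rabee and Vanden-Eijnden \cite{BV} construct such generators, and Mijatovi\'c, Vidmar and Jacka \cite{MVJ} prove sharp rates for transition densities. The obstruction is that the jumps cannot have a positive second moment and a vanishing fourth moment, as in Pawula's theorem \cite{Pa}. However, a hidden chain need not be consistent state by state. It may carry memory that cancels the errors of successive jumps. We will show that this raises the order in $\Lambda$ from one to five and no further. More precisely, for a smooth elliptic signal on the torus and an informative CTHMM with smooth positive rates (see (C1--C3) below),
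\begin{equation}\label{main}
\inf_{\mathcal J_\Lambda}\|\sigma_T(1)-\sigma'_T(1)\|_{L^p(Q)}\asymp\Lambda^{-2-3/p}
\quad\mbox{as }\Lambda\to\infty,\qquad 1\le p<\infty.
\end{equation}
This order is attained by finite chains with the same order of state count and jump rate as the classical ones. The upper bound needs no loops, so it covers CMOM, and it also holds for the filter.

The exponent comes from records with four updates within a time $1/\Lambda$. These have probability of order $\Lambda^{-3}$, and they reveal the fourth moment of an increment of the hidden rate, which must be wrong by order $\Lambda^{-2}$. Most of our work goes into showing that every larger error can be removed.

Higher accuracy is available if one leaves the class $\mathcal J_\Lambda$. Crisan and Ortiz-Latorre \cite{CO} discretize the filtering functional for white noise observations to any order, using stochastic Taylor expansions. For point process observations, Jin, Singh and Chopin \cite{JSC} nearly remove the bias by using random weights on a grid adapted to the data, and Frey, Schmidt and Xu \cite{FSX} use Galerkin projection. None of these methods replaces the signal by a continuous-time chain. To our knowledge, both inequalities in (\ref{main}) are new.

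Several classical ideas enter the proofs. We use Jensen's uniformization \cite{Je}, moment matching in the spirit of cubature on Wiener space \cite{LV}, and a discrete form of Malliavin integration by parts. The lower bounds adapt Pawula's use of the Cauchy--Schwarz inequality and the gap counting of Aldous and Shepp \cite{AS}.

\subsection{Layout}
The lower bounds are proved in Section 2. Section 3 constructs a discrete-time process with prescribed local moments. In Section 4 it is put on a Poisson clock and the filtering error is estimated. Section 5 gives our conclusions and the questions left open.

\subsection{Notation}
The signal space is $E=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|_{H^r}$ is its Sobolev norm. Multi-indices are written $\alpha,\beta,\kappa$, and $e_q$ is the $q^{th}$ unit multi-index. The positive constants $c,C$ may change from line to line. They may depend on the true model and on $T$, but not on $\Lambda$, $m$, $n$ or the approximating model. We write $u\asymp v$ for $cv\le u\le Cv$.

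\section{The Order Barrier}

We work with the following conditions.
\begin{itemize}
\item[(C1)] $L=\frac12\mathrm{tr}(a\nabla^2)+\mathfrak b\cdot\nabla$ has $C^\infty$ coefficients on $E$, the matrix $a(x)$ is positive definite for all $x$, and $\mu$ has a strictly positive $C^\infty$ density $\rho$.
\item[(C2)] $O$ is finite and the rates of the allowed transitions are strictly positive and $C^\infty$. The initial value $Y_0$ is independent of the signal and charges every state.
\item[(C3)] Some loop $o\to o$ is allowed and $\gamma_{o\to o}$ is not constant.
\end{itemize}
Our first main result limits the accuracy of both classes.

\begin{theorem}\label{lower}
Suppose (C1, C2, C3) hold. Then there is a $c>0$ with the following properties.

(a) For all $\Lambda\ge1$ and $1\le p<\infty$, every model in $\mathcal J_\Lambda$ satisfies
\[
\|\sigma_T(1)-\sigma'_T(1)\|_{L^p(Q)}\ge c\Lambda^{-2-3/p},\qquad
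E^Q\Big(\sqrt{\sigma_T(1)}-\sqrt{\sigma'_T(1)}\Big)^2\ge c\Lambda^{-7}.
\]

(b) For all $m\ge1$, every model in $\mathcal S_m$ satisfies $E^Q|\sigma_T(1)-\sigma'_T(1)|\ge cm^{-15}$.
\end{theorem}

\begin{proof}
(\emph{Observable moments}) Let $Z_t=\gamma_{o\to o}(X_t)$ and $V_t=\exp(-\int_0^t\gamma_{o\to}(X_s)ds)$, and define $Z',V'$ likewise for the approximating model. For an interval $I\subset[0,t]$, let $F(k,I,t)$ be the event that $Y_0=o$ and there are exactly $k$ updates in $[0,t]$, all of them loops with times $t_1,\dots,t_k\in I$. If $\psi$ is bounded and supported in $I$, then
\[
E^P\Big[1_{F(k,I,t)}\prod_{j=1}^k\psi(t_j)\Big]=\frac{Q(Y_0=o)}{k!}E\Big[V_t\Big(\int\psi Z\Big)^k\Big].
\]
The same holds for the approximating model, where $\psi=1_I$ gives the required integrability. Hence, for $k=2,4$,
\begin{equation}\label{test}
\Big|E\Big[V_t\Big(\int\psi Z\Big)^k\Big]-E\Big[V'_t\Big(\int\psi Z'\Big)^k\Big]\Big|
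\le C\|\psi\|_\infty^kE^Q\big[|\sigma_T(1)-\sigma'_T(1)|1_{F(k,I,t)}\big].
\end{equation}
By It\^o's formula, $Z$ has bounded drift and a martingale part $M$ with
\[
d\langle M\rangle_t=(\nabla\gamma_{o\to o}^\top a\nabla\gamma_{o\to o})(X_t)dt.
\]
Thus $E|Z_t-Z_u|^4\le C|t-u|^2$, and $E\langle M\rangle_T>0$ by (C1, C3).

(\emph{Prove (a)}) Divide $[0,T]$ into intervals $I_l$ of equal length $s$. Let $D_l$ be the average of $Z$ over the second half of $I_l$ minus its average over the first half, and define $D'_l$ from $Z'$. Then $D_l$ is the integral against $dZ$ of the tent function of height one on $I_l$, so $\sum_lED_l^2\to\frac13E\langle M\rangle_T$ as $s\to0$. Since $c\le V_T\le1$, there are $c_1,C_1>0$ such that, for small $s$,
\[
\sum_lE[V_TD_l^2]\ge c_1,\qquad\sum_lE[V_TD_l^4]\le C_1s.
\]
On the other hand, $D'_l=0$ unless $Z'$ jumps inside $I_l$. The Cauchy--Schwarz inequality therefore gives
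\[
\Big(\sum_lE[V'_TD_l'^2]\Big)^2\le\Lambda T\sum_lE[V'_TD_l'^4].
\]
Choose $s\asymp1/\Lambda$ so small that $2C_1s\Lambda T<c_1^2/4$. Then either $\sum_lE[V'_TD_l'^2]<c_1/2$ or $\sum_lE[V'_TD_l'^4]>2C_1s$.

Let $F_k$ be the disjoint union of the $F(k,I_l,T)$ and $\delta_k=E^Q[|\sigma_T(1)-\sigma'_T(1)|1_{F_k}]$. Summing (\ref{test}) over $l$, with $\|\psi\|_\infty=2/s$, we find that
\begin{equation}\label{alt}
\delta_2\ge cs^2\qquad\mbox{or}\qquad\delta_4\ge cs^5.
\end{equation}
Both $Q(F_k)$ and $P(F_k)$ are at most $Cs^{k-1}$. By H\"older's inequality, the $L^p$ error is at least $\delta_kQ(F_k)^{1/p-1}$, which is at least $cs^{1+1/p}$ in the first case of (\ref{alt}) and $cs^{2+3/p}$ in the second. By Cauchy--Schwarz,
\[
E^Q\Big(\sqrt{\sigma_T(1)}-\sqrt{\sigma'_T(1)}\Big)^2\ge\frac{\delta_k^2}{4P(F_k)+2\delta_k},
\]
which is at least $cs^3$ or $cs^7$ respectively. This proves (a).

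(\emph{Prove (b)}) Let $X'$ be the chain and $\delta=E^Q|\sigma_T(1)-\sigma'_T(1)|$. Take $T/s$ even, and let $\overline Z_l$ be the average of $Z'$ over $I_l=((l-1)s,ls]$. A record lies in at most two of the events $F(4,I_l\cup I_{l+1},(l+1)s)$, so (\ref{test}) gives
\[
\sum_{l<T/s}E[V'_{(l+1)s}(\overline Z_{l+1}-\overline Z_l)^4]\le C(s+\delta s^{-4}).
\]
Put $g(x)=E_x[V'_s\overline Z_1]/E_x[V'_s]$ and $g_l=g(X'_{ls})$. By time-homogeneity, $g_l$ is the $V'_{(l+1)s}$-weighted conditional mean of $\overline Z_{l+1}$ given $X'$ up to time $ls$. Jensen's inequality and $V'_T\le V'_{(l+1)s}$ now give
\[
E[V'_TU]\le C(s+\delta s^{-4}),\qquad
U=\sum_{l<T/s}\big[(g_l-\overline Z_l)^4+(\overline Z_{l+1}-\overline Z_l)^4\big].
\]
The sequence $g_l$ takes at most $m$ values, and each gap between neighbouring values is crossed by some step. Therefore,
\[
m^{-3}(\max_lg_l-\min_lg_l)^4\le\sum_{\rm gaps}({\rm gap})^4\le\sum_l(g_{l+1}-g_l)^4\le CU.
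\]
Every $\overline Z_l$ is within $2U^{1/4}$ of one of the $g$'s. Hence the difference $D'$ between the averages of $Z'$ over the two halves of $[0,T]$ satisfies $D'^4\le Cm^3U$. The corresponding difference $D$ for $Z$ has $E[V_TD^4]>0$, by (C3) and the support theorem for elliptic diffusions. One more use of (\ref{test}) yields
\[
E[V_TD^4]\le C\delta+Cm^3(s+\delta s^{-4}).
\]
Taking $s$ of order $m^{-3}$, with a small enough constant, gives $\delta\ge cm^{-15}$.
\end{proof}

\begin{remark}
A two-state chain that flips both ways at rate $\gamma(X_t)$ carries the same information as a single loop. Thus the theorem also applies to this loop-free CMOM, for non-constant $\gamma$, provided the approximating model keeps the two rates equal.
\end{remark}

\section{Moment Matching}

Only (C1) is used in this section. If $\mathcal N$ is a Poisson process of rate $1/h$, then formally $E(I+hL)^{\mathcal N_t}=e^{tL}$. So $I+hL$ would be an exact jump kernel if it were positive. We will imitate it by a true process, with an accuracy that depends on how many nearby times are inspected together.

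\subsection{The Backbone Chain}

We start with a standard fact about moments.

\begin{lemma}\label{mom}
Consider linear functionals $\ell$ with $\ell(1)=1$ on the polynomials of degree at most $D$ on a Euclidean space. Let $\mathcal K$ be a compact set of them, each strictly positive on the non-zero non-negative polynomials. Then there is a finite set such that every $\ell$ in a neighbourhood of $\mathcal K$ is integration against a strictly positive probability vector on that set, depending continuously on $\ell$. The same neighbourhood works if the points are moved slightly. No non-zero polynomial of degree at most $D$ vanishes on the set.
\end{lemma}

\begin{proof}
By separation, $\mathcal K$ lies in the interior, relative to $\{\ell(1)=1\}$, of the convex hull of the point evaluations. By compactness, a closed neighbourhood of $\mathcal K$ lies in the interior of the hull of finitely many of them. This is stable under small moves of the points, and it implies the last claim. Take the representing vector of maximal entropy, which is positive and continuous on the interior.
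\end{proof}

Fix $x\in E$ and a mesh $\ve\ge0$, and write $\tilde f(z)=f(x+\ve z)$ for $z\in\mathbb R^d$. In the coordinate $z$, the operator $I+\ve^2L$ becomes
\[
G=I+\tfrac12\mathrm{tr}\big(a(x+\ve z)\nabla^2\big)+\ve\,\mathfrak b(x+\ve z)\cdot\nabla.
\]
At $\ve=0$ we have $Ge^{\theta\cdot z}=\psi(\theta)e^{\theta\cdot z}$, where $\psi(\theta)=1+\frac12\theta^\top a(x)\theta$. As $K\to\infty$, the Taylor coefficients of $\psi(\theta/\sqrt K)^K$ converge, uniformly in $x$, to those of the $N(0,a(x))$ moment generating function.

Apply Lemma \ref{mom} to these Gaussian laws with $D=11$. Fix a large even $K$, move the points into $K^{-1/2}\mathbb Z^d$, rescale, and then take $\ve_0$ small. We obtain a finite $\mathcal W\subset\mathbb Z^d$ and strictly positive laws $\nu_{x,\ve}$ on $\mathcal W$, continuous in $(x,\ve)\in E\times[0,\ve_0]$, such that
\begin{equation}\label{back}
\sum_w\nu_{x,\ve}(w)g(w)=(G^Kg)(0)\quad\mbox{for polynomials $g$ of degree at most }11.
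\end{equation}
The \emph{backbone} is the chain $x_b=x_{b-1}+\ve w_b$, together with its steps $w_b$, where $w_b$ is drawn from $\nu_{x_{b-1},\ve}$. One backbone step represents $K$ \emph{ticks}, and we write $[i]=\lfloor i/K\rfloor$ for a tick $i\in\mathbb Z$.

On a \emph{window} $[u,v]$, with integers $u<v$, we condition on $x_u=x$ and put $\eta_b=w_{u+1}+\dots+w_b$. A quantity is \emph{local} on $[u,v]$ if it is a continuous function of $(x_u,\ve,w_{u+1},\dots,w_v)$. Local quantities are bounded, and they stay local on larger windows.

\subsection{Readouts and Defects}

Let $\mathcal I=\{\alpha:1\le|\alpha|\le9\}$. At tick $i$, a function of $z$ will be evaluated through the \emph{readout}
\begin{equation}\label{read}
\zeta_i(f)=f(\eta_{[i]})+\sum_{\alpha\in\mathcal I}\zeta_i^\alpha\,\partial^\alpha f(\eta_{[i]}),
\end{equation}
whose random coefficients $\zeta_i^\alpha$ are to be chosen. Consider ticks $Ku\le i_1\le\dots\le i_k\le Kv$, and suppose the conditional moments of the coefficients that are needed below, given the backbone, are local on $[u,v]$. The \emph{defect} of this tuple is
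\begin{eqnarray*}
\mathcal D(f_1,\dots,f_k,g)&=&\big(G^{i_1-Ku}f_1G^{i_2-i_1}\cdots f_kG^{Kv-i_k}g\big)(0)\\
&&-\,E\big[\zeta_{i_1}(f_1)\cdots\zeta_{i_k}(f_k)g(\eta_v)\big],
\end{eqnarray*}
where each $f_j$ in the first term acts by multiplication. The tuple has \emph{order} $r$ if $\mathcal D=O(\ve^{r-D})$, uniformly in $x$, whenever the arguments are monomials of total degree $D<r$.

The form $\mathcal D$ is multilinear, with bounded coefficients, in finitely many derivatives of its arguments on a bounded set. By Taylor's formula, order $r$ therefore implies
\begin{equation}\label{smooth}
|\mathcal D(\tilde f_1,\dots,\tilde f_k,\tilde g)|\le C\ve^r\|f_1\|\cdots\|f_k\|\|g\|
\end{equation}
for smooth functions on $E$. Here $\|\cdot\|$ is a $C^\ell$ norm, and $C,\ell$ depend on the tuple and the window. Conversely, (\ref{smooth}) implies order $r$, as one sees from functions equal to $(y-x)^\alpha$ for $y$ near $x$. By (\ref{back}), the empty tuple has order $12$ on a window of one step. Two rules will be used repeatedly.
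\begin{itemize}
\item[(R1)] Suppose that a window and its tuple split into two consecutive parts, and that the conditional moment of the readouts factors accordingly. If both parts have order $r$, then so does the whole. In particular, enlarging a window preserves any order $r\le12$.
\item[(R2)] Setting $f_j=1$ gives the defect of the tuple with $i_j$ deleted.
\end{itemize}
Rule (R2) is immediate. For (R1), let $\mathsf G_l$ and $\mathsf E_l$ be the operators on $g$ given by the two terms of the defect of part $l$. By the Markov property, the whole defect is $(\mathsf G_1-\mathsf E_1)\mathsf G_2g+\mathsf E_1(\mathsf G_2-\mathsf E_2)g$. Now use (\ref{smooth}), noting that $\mathsf G_2$ is a differential operator and $\mathsf E_1$ is bounded in the supremum norm.

\begin{proposition}\label{disc}
Suppose (C1) holds. For small enough $\ve_0$, there are integers $B,R$ and coefficients
\begin{equation}\label{coef}
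\zeta_i^\alpha=\overline\zeta_i^{\,\alpha}+\sum_{t=i-R+1}^i\xi^t_{i,\alpha}
\end{equation}
with the following properties.

(a) Given the backbone, the vectors $\xi^t$ are independent, and they take values in a fixed finite set. The $\overline\zeta_i^{\,\alpha}$ and the conditional laws of $\xi^t$, $i-R<t\le i$, are local on $[[i]-B,[i]+B]$. Their definitions are invariant under a shift by $K$ ticks.

(b) Every tuple of $k\ge1$ ticks has order $\max(12-2k,4)$ on $[[i_1]-B,[i_k]+B]$.
\end{proposition}

We will prescribe the first three conditional moments of the coefficients in turn. The next lemma solves the resulting linear equations.

\begin{lemma}\label{corr}
Fix a tuple and a window. Let numbers $e(\alpha_1,\dots,\alpha_k,\kappa)$, for $\alpha_j\in\mathcal I$ and $|\kappa|\le9$, depend continuously on $(x,\ve)$. Then there is a multilinear form $F(f_1,\dots,f_k)$ in the derivatives $\partial^\beta f_j(\eta_{[i_j]})$, $\beta\in\mathcal I$, with local coefficients, such that
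\[
E[F(z^{\alpha_1},\dots,z^{\alpha_k})\eta_v^\kappa]=e(\alpha_1,\dots,\alpha_k,\kappa).
\]
It is linear in $e$ and inherits any symmetry of $e$ under permutations of equal ticks.
\end{lemma}

\begin{proof}
The support of $\eta_v$ contains a translate of $\mathcal W$. Hence there are unique polynomials $p_\kappa$ of degree at most $9$ with $E[p_\kappa(\eta_v)\eta_v^{\kappa'}]=1_{\kappa=\kappa'}$ for $|\kappa'|\le9$, and they are continuous in $(x,\ve)$. Let $\ell^j_\alpha(f)$ be the coefficient of $z^\alpha$ in the degree $9$ Taylor polynomial of $f$ at $\eta_{[i_j]}$. It involves only derivatives $\partial^\beta$ with $\beta\ge\alpha$. Take
\begin{equation}\label{F}
F(f_1,\dots,f_k)=\sum e(\alpha_1,\dots,\alpha_k,\kappa)\,p_\kappa(\eta_v)\prod_j\ell^j_{\alpha_j}(f_j).\qedhere
\end{equation}
\end{proof}

The difficulty is that the prescribed covariance must be positive. For this we need weights that are uniformly small but act as derivatives. Below, $\equiv$ denotes equality of formal power series up to and including total degree $7$.

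\begin{lemma}\label{amp}
Let $\ve=0$, so that the steps are i.i.d., and put $\phi(\theta)=Ee^{\theta\cdot w_1}$. For each $\delta>0$, there are an integer $W\ge2$ and functions $\chi_\kappa$ of $(x,w_1,\dots,w_W)$, $1\le|\kappa|\le7$, continuous in $x$, such that
\[
|\chi_\kappa|\le\delta,\qquad E\big[\chi_\kappa e^{\theta\cdot(w_1+\dots+w_W)}\big]\equiv\theta^\kappa\phi(\theta)^W.
\]
\end{lemma}

\begin{proof}
Let $S=(w_1+\dots+w_W)/\sqrt W$. Try $\chi_\kappa=W^{-|\kappa|/2}g(S)e^{-|S|^2}$, with $g$ a polynomial of degree at most $7$. The requirement becomes
\[
E\big[g(S)e^{-|S|^2}e^{y\cdot S}\big]\equiv y^\kappa\phi(y/\sqrt W)^W.
\]
This is a linear system for the coefficients of $g$, with matrix $E[S^{\alpha+\beta}e^{-|S|^2}]$. The steps are bounded and centred, with covariance $Ka(x)$. By the central limit theorem, the matrix converges uniformly in $x$ to a positive definite Gram matrix, while the right side stays bounded. Hence $g$ has bounded coefficients and $|\chi_\kappa|\le CW^{-1/2}$.
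\end{proof}

\begin{proof}[Proof of Proposition \ref{disc}]
The defects of tuples with $k\le3$ depend only on the conditional means $\overline\zeta$, covariances $\Sigma$ and third central moments $\Theta$ of the coefficients. We define these arrays first and realize them afterwards.

(\emph{Means}) Let $J_l$ be the set of the $2K$ ticks in $((l-\frac32)K,(l+\frac12)K]$. Every tick lies in two of these sets. On a window with $u\le[i]-1$ and $v\ge[i]+2$, put
\[
s_{il}=\frac{\#\{t\in J_l:t\le i\}}{2K},\qquad S_i=\sum_{l>u}s_{il}w_l.
\]
Then $s_{il}=1$ for $l\le[i]-1$, $s_{il}=0$ for $l\ge[i]+3$, and $K\sum_{l>u}s_{il}=i-Ku$.

Start with the readout $f(\eta_{[i]})+(S_i-\eta_{[i]})\cdot\nabla f(\eta_{[i]})$ on the window $[[i]-1,[i]+2]$. Add to it the form of Lemma \ref{corr}, with $e(\alpha,\kappa)$ equal to its defect on $(z^\alpha,z^\kappa)$, and call the result $\overline\zeta_i$. The defect now vanishes on these monomials, and (R2) handles $\alpha=0$. So single ticks have order $10$.

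We claim that
\begin{equation}\label{lin}
\overline\zeta_i(z)=S_i\quad\mbox{when }\ve=0.
\end{equation}
Indeed, $E[S_ie^{\theta\cdot\eta_v}]=\frac{i-Ku}K\phi^{v-u-1}\nabla\phi$. By (\ref{back}), this agrees up to degree $10$ with $(i-Ku)\psi^{K(v-u)-1}\nabla\psi$, which is the gradient at $\lambda=0$ of $\psi(\theta+\lambda)^{i-Ku}\psi(\theta)^{Kv-i}$. Thus $e(\alpha,\kappa)=0$ for $|\alpha|=1$, and the correction (\ref{F}) contains no first derivatives. This proves (\ref{lin}).

(\emph{The missing covariance at $\ve=0$}) Let $\ve=0$ and $i\le j$, and put
\[
\mathcal E=\exp(\lambda\cdot\eta_{[i]}+\lambda'\cdot\eta_{[j]}+\theta\cdot\eta_v).
\]
Compute the defect of $(i,j)$ on $(e^{\lambda\cdot z},e^{\lambda'\cdot z},e^{\theta\cdot z})$ using the means alone. Divide it by $E\mathcal E$ and truncate at degree $7$, to get a polynomial
\[
H_{ij}(\lambda,\lambda',\theta)=\sum_\kappa\theta^\kappa H^\kappa_{ij}(\lambda,\lambda').
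\]
Enlarging the window multiplies both series, up to degree $7$, by the same powers of $\phi(\lambda+\lambda'+\theta)$ and $\phi(\theta)$. So $H_{ij}$ does not depend on the window. By (R2) it vanishes when $\lambda=0$ or $\lambda'=0$. By (R1) it is zero when $[j]\ge[i]+3$.

We identify a symmetric matrix $(\Sigma_{ij}^{\alpha\beta})$ on $\ell^2(\mathbb Z\times\mathcal I)$ with the polynomials $\Sigma_{ij}=\sum\Sigma_{ij}^{\alpha\beta}\lambda^\alpha\lambda'^\beta$, $i\le j$, where $\Sigma_{ii}$ is symmetric in $\lambda,\lambda'$. In this way each $H^\kappa$ is a bounded symmetric matrix of bandwidth less than $3K$ ticks. A conditional covariance $\Sigma$ removes the defect up to degree $7$ exactly when
\begin{equation}\label{need}
E[\Sigma_{ij}\mathcal E]\equiv H_{ij}\,E\mathcal E.
\end{equation}

(\emph{Positivity in degree one}) Take $u=0$ and $i,j\ge2K$. By (\ref{lin}), the block $|\alpha|=|\beta|=1$ of $H^0$ is $(c_{ij}a(x))$, where
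\[
c_{ij}=\min(i,j)-K\sum_{l\ge1}s_{il}s_{jl}.
\]
Let $(y_i)$ be finitely supported. After a shift, we may assume its support lies in $i\ge2K$. Put $\Upsilon_t=\sum_{i\ge t}y_i$ and let $\overline\Upsilon_l$ be the average of $\Upsilon$ over $J_l$. Then $\sum_iy_is_{il}=\overline\Upsilon_l$, and $\Upsilon$ is constant on $t\le2K$. Hence
\[
\sum_{i,j}y_iy_jc_{ij}=\sum_{t\ge1}\Upsilon_t^2-K\sum_{l\ge1}\overline\Upsilon_l^2
=\frac12\sum_{l\ge1}\sum_{t\in J_l}(\Upsilon_t-\overline\Upsilon_l)^2\ge\frac18\sum_ty_t^2.
\]
The last step uses $y_t=\Upsilon_t-\Upsilon_{t+1}$ and the fact that any two consecutive ticks share some $J_l$. So this block is positive definite, uniformly in $x$.

(\emph{Positivity in higher degrees}) For $|\alpha|\in\{2,3\}$, choose $q$ with $\alpha_q>0$ and set
\[
U_\alpha=\tfrac12(\lambda_q+\lambda'_q)^2\lambda^{\alpha-e_q}\lambda'^{\alpha-e_q}.
\]
For $4\le|\alpha|\le9$, set $U_\alpha=\lambda^\alpha\lambda'^\alpha$, and note that $U_\alpha\equiv0$. Group the matrix entries into blocks by the degrees $(|\alpha|,|\beta|)$. Adding $M_r\sum_{|\alpha|=r}U_\alpha$ to every $H^0_{ii}$ adds $M_rI$ to the block $(r,r)$. The only other blocks it can change are $(r+1,r-1)$ and $(r-1,r+1)$.

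Choose the constants $M_2,\dots,M_9$ successively. At stage $r$, the Schur complement shows that a large $M_r$ makes the principal submatrix of degrees at most $r$ uniformly positive definite. Later stages leave that submatrix unchanged. We arrive at a non-random matrix $\overline\Sigma\ge2c_0I$, with $c_0>0$ independent of $x$, such that
\[
\overline\Sigma_{ij}\equiv H^0_{ij}+1_{i=j}\sum_{q=1}^d(\lambda_q+\lambda'_q)\Xi_q(\lambda,\lambda').
\]
Here each $\Xi_q$ is a symmetric combination of monomials $\lambda^\alpha\lambda'^\beta$ with $\alpha,\beta\in\mathcal I$.

(\emph{Restore the moments}) Let $\chi^-_\kappa$ be the weight of Lemma \ref{amp} evaluated on the $W$ steps ending with $w_{[i]}$. Let $\chi^+_\kappa$ be the same weight on the $W$ steps starting with $w_{[j]+1}$. By independence of the steps,
\[
E[\chi^+_\kappa\mathcal E]\equiv\theta^\kappa E\mathcal E,\qquad
E[(\chi^-_{e_q}-\chi^+_{e_q})\mathcal E]\equiv(\lambda_q+\lambda'_q)E\mathcal E.
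\]
Consequently, (\ref{need}) is solved by
\begin{equation}\label{Sig}
\Sigma_{ij}=\overline\Sigma_{ij}+\sum_{\kappa\ne0}\chi^+_\kappa H^\kappa_{ij}-1_{i=j}\sum_q(\chi^-_{e_q}-\chi^+_{e_q})\Xi_q.
\end{equation}
The bandwidth and the polynomials $H^\kappa_{ij},\Xi_q$ do not depend on $W$. Taking $\delta$ small in Lemma \ref{amp}, we get $\Sigma\ge c_0I$ for every $x$ and every sequence of steps.

(\emph{Covariances for $\ve>0$}) For $[j]\le[i]+2$, use (\ref{Sig}) with $x=x_{[i]-W}$. It is local on $[[i]-W,[j]+W]$. Add the form of Lemma \ref{corr}, with $e$ equal to the remaining defect on monomials of total degree at most $7$ and $e=0$ otherwise. This changes nothing at $\ve=0$. For $[j]\ge[i]+3$, keep $\Sigma_{ij}=0$. By (R1) and (R2), all pairs now have order $8$.

(\emph{Third moments}) Let $i\le j\le k$. If $[j]-[i]$ or $[k]-[j]$ exceeds $2W+2$, put $\Theta_{ijk}=0$. The conditional moment then factors across this gap, and (R1) gives order $8$. For the other triples, compute the defect with $\Theta_{ijk}=0$. Then define $\Theta_{ijk}$ by Lemma \ref{corr} so as to cancel that defect on monomials of total degree at most $5$ with $\alpha_1,\alpha_2,\alpha_3\ne0$. Extend $\Theta$ symmetrically. With (R2), all triples have order $6$.

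(\emph{Realization}) Take $R$ larger than the bandwidths of $\Sigma$ and $\Theta$. We want $\xi^t=(\xi^t_{i,\alpha})_{t\le i<t+R,\,\alpha\in\mathcal I}$ to be conditionally centred, with second and third conditional moments
\[
\frac{\Sigma_{ij}}{R-|i-j|},\qquad\frac{\Theta_{ijk}}{R-\mathrm{diam}\{i,j,k\}}.
\]
The first array, multiplied by $R$, differs from a principal submatrix of $\Sigma$ by $O(1/R)$ in operator norm, because $\Sigma$ is bounded and banded. So it is uniformly positive definite at $\ve=0$ for a large $R$. Fix this $R$ and decrease $\ve_0$, so that the same holds for all $\ve\le\ve_0$.

A non-negative polynomial of degree at most $3$ is a sum of squares of affine functions. Hence Lemma \ref{mom} applies with $D=3$, whatever the third moments are. It provides local laws for the $\xi^t$ on one finite set. Draw the $\xi^t$ independently given the backbone. The denominators above count the values of $t$ shared by the ticks concerned. Therefore (\ref{coef}) has conditional covariance $\Sigma$ and third central moments $\Theta$.

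For large $B$, this proves (a) and also (b) for $k\le3$. If $k\ge4$, then among monomials of total degree at most $3$ no more than three are non-constant. So (R2) gives order $4$.
\end{proof}

\section{Filtering at the Optimal Order}

Our second main result shows that the order in Theorem \ref{lower}(a) is attained. It does not need (C3).

\begin{theorem}\label{upper}
Suppose (C1, C2) hold. For all large $n$, there is a time-homogeneous Markov chain $X^n$ with at most $Cn^d$ states and jump rate at most $n^2$, and there is a linear map $f\mapsto f^n$ from $C^\infty(E)$ to functions on its states, with $1^n=1$. Both depend only on $n$, $L$ and $\mu$, and they have the following properties.

The rates $\gamma^n_{i\to j}$ are positive. Let $\sigma^n$ and $\pi^n$ be the filters of the model with signal $X^n$ and these rates. Then, for $f\in C^\infty(E)$ and $1\le p<\infty$,
\begin{eqnarray}
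\|\sigma_T(f)-\sigma^n_T(f^n)\|_{L^p(Q)}&\le&C_{f,p}\,n^{-4-6/p},\label{up1}\\
E^P|\pi_T(f)-\pi^n_T(f^n)|&\le&C_f\,n^{-10},\label{up2}\\
E^P\log\big(\sigma_T(1)/\sigma^n_T(1)\big)&\le&Cn^{-14}.\label{up3}
\end{eqnarray}
\end{theorem}

\begin{proof}
Put $\ve=1/n$ and $h=n^{-2}$. Constants may depend on $f$ and $p$, but not on the number $k$ of time points below.

(\emph{Stabilize $I+hL$}) Let $\Pi$ be the Fourier projection onto frequencies of modulus at most $\sqrt n$. Put $L_n=\Pi L\Pi$ and $G_n=I+hL_n$. For every integer $r\ge0$, G\aa rding's inequality gives $\langle Lg,g\rangle_{H^r}\le C\|g\|^2_{H^r}$, and the same then holds for $L_n$. Also, $L_n$ has norm at most $Cn$ on $H^r$. Expanding $\|G_ng\|^2_{H^r}$ and estimating Fourier tails, we get
\begin{equation}\label{stab}
\|G_ng\|_{H^r}\le e^{Ch}\|g\|_{H^r},\qquad\|(L-L_n)g\|_{H^r}\le Ch^6\|g\|_{H^{r+26}}.
\end{equation}
The semigroups $e^{tL}$ and $e^{tL_n}$ have norm at most $e^{Ct}$ on $H^r$. By Duhamel's formula, their difference obeys the second bound in (\ref{stab}) for $t\le T$.

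(\emph{Define the chain}) The $L^2$ adjoint $G_n^*$ is within $C/n$ of the identity on each $H^r$. So $\rho_n=(G_n^*)^{-KB}\rho$ converges to $\rho$ in each $H^r$ and is positive for large $n$. It has integral one because $G_n1=1$. Start the backbone at time $-B$ on the grid $n^{-1}\mathbb Z^d/\mathbb Z^d$, with probabilities proportional to $\rho_n$. The trapezoidal rule has arbitrarily high order for smooth periodic functions, so for a large fixed $r$,
\begin{equation}\label{init}
Eg(x_{-B})=\mu(G_n^{-KB}g)+O(h^6\|g\|_{H^r}).
\end{equation}
Let the state at tick $i\ge0$ be
\[
\Big(i\bmod K;\ \ x_{[i]-B};\ \ w_{[i]-B+1},\dots,w_{[i]+B};\ \ \xi^{i-R+1},\dots,\xi^i\Big).
\]
To advance one tick, draw a new backbone step if $[i]$ increases, and then draw $\xi^{i+1}$. By Proposition \ref{disc}(a), this is a homogeneous Markov chain with at most $Cn^d$ states.

Let $X^n_t$ be its state at tick $\mathcal N_t$, where $\mathcal N$ is an independent Poisson process of rate $n^2$. At the state belonging to tick $i$, let $f^n$ take the value
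\[
f^n_i=f(x_{[i]})+\sum_{\alpha\in\mathcal I}\zeta_i^\alpha n^{-|\alpha|}\partial^\alpha f(x_{[i]}).
\]
This is the readout (\ref{read}) of $\tilde f$. It equals $f(x_{[i]})+O(1/n)$, so the rates $\gamma^n_{i\to j}$ are bounded above and away from zero for large $n$.

(\emph{Moments at fixed ticks}) Let $f_1,\dots,f_{k+1}$ belong to the finite family consisting of $f$ and all the $\gamma_{i\to j}$ and $\gamma_{i\to}$. For ticks $0\le i_1\le\dots\le i_{k+1}$, call a gap $i_{j+1}-i_j$ \emph{short} if it is at most $M=(2B+1)K+R$. Let $s$ be the number of short gaps. Fix an integer $s_0\ge2p+3$, and set
\[
\omega(s)=h^{\max(5-s,2)}\ \mbox{ for }s<s_0,\qquad\omega(s)=1\ \mbox{ for }s\ge s_0.
\]
We claim that
\begin{equation}\label{ticks}
\Big|E\prod_{j=1}^{k+1}(f_j)^n_{i_j}-\mu\big(G_n^{i_1}f_1G_n^{i_2-i_1}\cdots f_{k+1}\big)\Big|\le C^{k+1}e^{Chi_{k+1}}\omega(s).
\end{equation}
For $s\ge s_0$, each term separately obeys this bound. For $s<s_0$, join the ticks along short gaps into clusters, and give each cluster its window from Proposition \ref{disc}(b). These windows do not overlap, and different clusters share no $\xi^t$. Fill the remaining time from $-B$ onwards with at most $i_{k+1}$ empty windows of one step.

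By the Markov property, the first term in (\ref{ticks}) is $E[(\mathsf E_1\mathsf E_2\cdots1)(x_{-B})]$, with one operator $\mathsf E_l$ for each window as in (R1). The second term is $\mu(G_n^{-KB}\mathsf G_1\mathsf G_2\cdots1)$, where $\mathsf G_l$ is now formed with $G_n$ in place of $I+hL$. Apply (\ref{init}) and telescope the difference of the two products.

The products $\mathsf E_1\cdots\mathsf E_{l-1}$ have supremum operator norm at most $C^{k+1}$, since empty windows give Markov operators. The functions $\mathsf G_{l+1}\mathsf G_{l+2}\cdots1$ have any fixed Sobolev norm at most $C^{k+1}e^{Chi_{k+1}}$, by (\ref{stab}). Up to shifts, only finitely many windows and clusters occur. In each, replacing $G_n$ by $I+hL$ costs $O(h^6)$, and (\ref{smooth}) then applies with uniform constants. Apart from the norm factors just listed, an empty window contributes $O(h^6)$. A cluster has at most $s+1$ ticks and so contributes $O(\omega(s))$. Since $i_{k+1}h^6\le h^5e^{hi_{k+1}}$, summation gives (\ref{ticks}).

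(\emph{Put in the clock}) For $0\le t_1\le\dots\le t_k\le t_{k+1}=T$, let
\[
\Delta_k(t_1,\dots,t_k)=\max_{f_1,\dots,f_{k+1}}\Big|E\prod_jf_j^n(X^n_{t_j})-E\prod_jf_j(X_{t_j})\Big|,
\]
and extend $\Delta_k$ symmetrically to $[0,T]^k$. Average (\ref{ticks}) with $i_j=\mathcal N_{t_j}$. The increments of $\mathcal N$ are independent and $EG_n^{\mathcal N_t}=e^{tL_n}$. Replacing the factors $e^{tL_n}$ by $e^{tL}$, one at a time, costs $C^{k+1}h^6$. Hence
\[
\Delta_k\le C^{k+1}E[e^{Ch\mathcal N_T}\omega(s)].
\]
Now use Jensen's inequality and a union bound over sets of short gaps. The exponential moments over the other increments are bounded, so
\[
\Delta_k^p\le C^{k+1}\sum_{J\subset\{1,\dots,k\},\ |J|\le s_0}\omega(|J|)^p\prod_{j\in J}\Pr(\mathcal N_{t_{j+1}-t_j}\le M).
\]
Integrate in the $k$ gap variables. Each $j\in J$ contributes at most
\[
\int_0^\infty\Pr(\mathcal N_t\le M)dt=(M+1)h,
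\]
and the other gaps contribute at most $T^{k-|J|}/(k-|J|)!$. Moreover,
\[
\omega(s)^ph^s\le h^{2p+3}\quad\mbox{for all }s\le s_0.
\]
Indeed, for $s\le3$ the exponent is $2p+3+(3-s)(p-1)$, and the other cases are immediate. As $s_0$ is fixed, the integral over the ordered times is at most $C^{k+1}h^{2p+3}/k!$. That is,
\begin{equation}\label{Lp}
\|\Delta_k\|_{L^p([0,T]^k)}\le C^{k+1}h^{2+3/p},\qquad k\ge0.
\end{equation}

(\emph{Sum over records}) Take a record with updates at $t_1,\dots,t_k$, and expand the factor $\exp(-\int_0^T\gamma_{Y_s\to}(X_s)ds)$ of (\ref{A}) in its power series. Do the same for $X^n$, whose total rates are $\gamma^n_{i\to}$ by linearity. This gives
\[
|\sigma_T(f)-\sigma^n_T(f^n)|\le C^{k+1}\sum_{l\ge0}\frac1{l!}\int_{[0,T]^l}\Delta_{k+l}(t_1,\dots,t_k,u)\,du.
\]
By (\ref{Lp}) and the inequalities of Minkowski and H\"older, the right side has $L^p([0,T]^k)$ norm at most $C^{k+1}h^{2+3/p}$. There are at most $|O|^{k+1}$ sequences of observed values. For each of them, the ordered update times have $Q$-density at most $C^k$. Therefore, for every fixed $\vartheta\ge1$,
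\begin{equation}\label{weighted}
E^Q\big[\vartheta^{N_T}|\sigma_T(f)-\sigma^n_T(f^n)|^p\big]\le h^{2p+3}\sum_{k\ge0}\frac{\vartheta^kC^{k+1}}{k!}\le C_\vartheta h^{2p+3}.
\end{equation}
This proves (\ref{up1}). Next, (\ref{up2}) follows from (\ref{up1}) with $p=1$ and the inequality
\[
\sigma_T(1)|\pi_T(f)-\pi^n_T(f^n)|\le|\sigma_T(f)-\sigma^n_T(f^n)|+\|f^n\|_\infty|\sigma_T(1)-\sigma^n_T(1)|.
\]
Finally, the relative entropy in (\ref{up3}) is at most $E^Q[(\sigma_T(1)-\sigma^n_T(1))^2/\sigma^n_T(1)]$, and $\sigma^n_T(1)\ge c^{N_T+1}$. So (\ref{weighted}) with $p=2$ gives (\ref{up3}).
\end{proof}

The two theorems meet in the CTHMM case.

\begin{corollary}\label{cor}
Suppose (C1, C2, C3) hold. In a CTHMM with every emission recorded, (C3) just says that the functions $\gamma q_j$ are not all constant. Then (\ref{main}) holds and, for large $\Lambda$ and $m$,
\[
\inf_{\mathcal J_\Lambda}E^P\log\frac{\sigma_T(1)}{\sigma'_T(1)}\asymp\Lambda^{-7},\qquad
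cm^{-15}\le\inf_{\mathcal S_m}E^Q|\sigma_T(1)-\sigma'_T(1)|\le Cm^{-10/d}.
\]
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem \ref{upper} with $n=\lfloor\sqrt\Lambda\rfloor$, or with the largest $n$ such that $Cn^d\le m$. The lower bounds follow from Theorem \ref{lower}, since relative entropy dominates the squared Hellinger distance.
\end{proof}

\subsection{Model Selection}

Assume (C1, C2, C3), and suppose $M_\Lambda$ independent records on $[0,T]$ are drawn from the diffusion model. Let $\mathcal B$ be the product over the records of $\sigma'_T(1)/\sigma_T(1)$. This is the Bayes factor of an approximating model against the true one.

For every model in $\mathcal J_\Lambda$, Theorem \ref{lower} gives $E\sqrt{\mathcal B}\le(1-c\Lambda^{-7})^{M_\Lambda}$. So $\mathcal B\to0$ in probability if $M_\Lambda/\Lambda^7\to\infty$. If instead $M_\Lambda/\Lambda^7\to0$, then (\ref{up3}) and Pinsker's inequality give $E|\mathcal B-1|\to0$ for the chain of Theorem \ref{upper} with $n=\lfloor\sqrt\Lambda\rfloor$. Thus order $\Lambda^7$ records are necessary and sufficient to detect the best replacement of the signal.

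\section{Conclusions and Highlights}

\subsection{Continuous-time Hidden Markov Models}
Under (C1--C3), five is the exact best order in total variation, measured against the mean jump rate of the hidden process. Dropping the Markov property or allowing infinitely many states does not improve it. Measured against the number of states, the best error decays polynomially, so the direct solution cannot be spectrally accurate even for analytic models. We have not found the exact exponent in $m$. In dimension one, it lies between $10$ and $15$.

\subsection{Continuous-time Markov Observation Models}
Under (C1, C2), the direct solution applied to $X^n$, with the evolution between updates computed exactly, has tenth order in the mesh. One chain serves all smooth positive observation rates. The constant multiplying $n^d$ in its state count is large, and we make no claim of efficiency on coarse meshes. It remains open whether loop-free observations allow an order above five when different transitions may be approximated differently.

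\subsection{Mathematics}
The construction uses the fact that third moments are unconstrained once a covariance is positive definite, while small integration by parts weights leave enough freedom to make the covariance positive. Fourth moments are constrained by second moments and the jump rate. This is why the barrier appears at four nearby observations.

\end{document}
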